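# IGNORING SCALE: A SHORT PROOF THAT DAMPED ROTATIONS TRACK FINITE SUBGROUPS OF SO(3)

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One head of the CARACAL state-space model tracks any finite subgroup of $\mathrm{SO}(3)$ with nine state coordinates, decay factor $3/4$, and a linear classifier. Under relative rounding, $O(\log(T+1))$ mantissa and exponent bits suffice for words of length $T$ (Anonymous, 2026, Theorem 4). The original proof uses three error analyses: one for the serial recurrence, one for matrix product trees, and one for output normalization. We keep the construction and replace all three analyses with one invariant. The classifier ignores positive scalars, so every stored array can be treated as a contraction. Exact operations then change nothing, and each rounding of relative size $\eta$ moves the rescaled scores by at most $2\eta$. This proves the full theorem under the original rounding assumptions, and the same argument allows underflow.

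## 1 INTRODUCTION

In group tracking, a sequence model reads elements $g_1,g_2,\ldots$ of a finite group and reports each product $g_t\cdots g_1$. The task is $\mathrm{NC}^1$-complete for $A_5$ (Barrington, 1989). It is therefore beyond fixed-depth diagonal state-space models (SSMs) at logarithmic precision, unless $\mathrm{TC}^0=\mathrm{NC}^1$ (Merrill et al., 2024). The main theorem of Anonymous (2026), which we call the *source paper*, shows that one head of damped rotations tracks every finite subgroup of $\mathrm{SO}(3)$, including $A_5$.

In exact arithmetic, the proof takes a few lines. The work lies in the precision guarantee. Rounded transitions are no longer scaled rotations, their errors compound, the signal decays exponentially, and the output passes through a nonlinear normalization. This raises a question:

*Can a single estimate handle all of these effects, for every order of multiplication?*

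It can. Decay, normalization, a uniform gate, and the growth of norms under rounding can all be absorbed into one positive scalar, which does not affect the predicted class. The proof rests on three points:

- **One estimate for every bracketing.** We treat the score vector, including the query and classifier, as a single matrix product. After rescaling, its rounding errors add (Proposition 2).
- **No perturbation analysis of normalization.** The computed denominator is common to all coordinates. We need only that it lies in a fixed positive interval.
- **The full theorem.** Assuming, as the source paper does, that fixed coefficients are accurate to working precision, we obtain $\log_2T+O_G(1)$ mantissa bits and $\log_2T+O(1)$ exponent bits. The bounds hold for serial evaluation and for every matrix product tree (Theorem 3).

## 2 RELATED WORK

We describe the closest results here. Appendix A credits the classical numerical ideas that we use.

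**State tracking.** Grazzi et al. (2025) and Siems et al. (2025, Theorem 4) track groups by using a representation as the transition table. The source paper adapts this to a damped head with a linear readout. Its construction, its layer parameters, and its observation that positive scalars preserve the *exact* prediction are all reused here. Our change is to apply that observation throughout the *rounded* computation. Rochau (2026) also encodes a group by the orbit of a vector with trivial stabilizer, and Jia (2026) studies contracting rotation heads through normalized margins. Their characterizations of trackable groups concern exact arithmetic.

**Error propagation.** The closest short argument is that of Shikder et al. (2026, Proposition 3). If transitions have norm at most one and lie within $\varepsilon$ of those of an exact tracker with decoding radius $r$, tracking is correct for $T<r/\varepsilon$. That statement concerns perturbed weights without decay, and it assumes the norm bound that rounding can violate. Zhang & Zhang (2026, Section 3) give compounded error bounds for quaternion product trees of any shape. The source paper's proof is the only one we know of the complete theorem.

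## 3 BACKGROUND

**The head.** A CARACAL head with $p=3$ value channels and $m=1$ state triple stores a $3\times3$ matrix, so it has $N=9$ state coordinates. When its values are zero, the input writes and skip term vanish, leaving

$$\mathbf S_0=\mathbf I_3,\qquad \mathbf S_t=\mathbf S_{t-1}\mathbf M_t^{\mathsf T},\qquad \mathbf y_t=\mathbf S_t\mathbf C_t,\qquad \mathbf M_t=e^{-\gamma_t}\mathbf R_t. \tag{1}$$

We index each transition by the token that selects it. An affine map of the token embedding gives controls $\mathbf a_t\in\mathbb R^3$ and $r_t,\xi_t\in\mathbb R$. The rotation $\mathbf R_t$ has axis $\mathbf a_t$ and angle $e^\nu(1+r_t)$ modulo $2\pi$, where $\nu$ is a parameter. The damping is $\gamma_t=\sigma(\xi_t)/2$, with $\sigma$ the logistic function. The query $\mathbf C_t$ is a linear projection of the embedding, causally convolved and normalized to unit length.

The full layer also normalizes and gates the readout:

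$$\mathbf o_t=\frac{\mathbf w\odot\mathbf y_t}{d_t}\odot\mathrm{SiLU}(\mathbf z_t),\qquad d_t=\sqrt{\|\mathbf y_t\|^2/3+10^{-5}}. \tag{2}$$

Here $\mathbf w$ is a parameter, $\mathbf z_t$ is linear in the embedding, and $\mathrm{SiLU}(z)=z\sigma(z)$. A linear output projection follows.

**Norms.** We use the Euclidean norm on $\mathbb R^3$, the maximum norm on the score space $\mathbb R^G$, and the induced operator norms on matrices. An *array* is a vector or matrix, and a *contraction* is an array of norm at most one.

**Relative rounding.** We use binary floating point with $b$ mantissa bits and exponents from $-E$ to $E+1$, which takes $\log_2E+O(1)$ exponent bits. Representable results are returned exactly. Any operation with exact result $x$, where $|x|\le2^{E+1}$, satisfies

$$|\mathrm{fl}(x)-x|\le2^{-b}\max\{|x|,2^{-E}\}. \tag{3}$$

This includes purely relative rounding and also allows gradual underflow.

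As in the source paper, the finitely many fixed coefficients are available with normwise relative error $O(2^{-b})$. These are the transitions, query, gate, and classifier; rounding their entries achieves this accuracy. Write the error bound as $\eta=c\,2^{-b}$, where $c\ge30$ is independent of $b$ and $T$.

**Proposition 1 (One rounded operation).** *Let $b\ge3$ and $2^{-E}\le\lambda\le2^E$.*

*(i) If $\mathbf Y$ is $3\times3$ or $|G|\times3$, $\mathbf Z$ is $3\times3$ or $3\times1$, and $\|\mathbf Y\|\|\mathbf Z\|\le\lambda$, then $\mathbf Y\mathbf Z$ is computed with error at most $\eta\lambda$.*

*(ii) The same bound holds for multiplying or dividing a vector in $\mathbb R^3$ by a scalar, if the exact result has norm at most $\lambda$.*

This is the standard inner-product estimate (Higham, 2002, Chapter 3). The source paper assumes a bound of this kind, and Appendix B.1 proves it.

## 4 TRACKING UP TO SCALE

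We first bound the effect of rounding on a rescaled product (Section 4.1), then apply the bound to the score vector (Section 4.2).

### 4.1 ROUNDING ERRORS ADD

Take a list of nonzero arrays whose product is defined. Give each array a positive *scale*, initially its norm. Scales exist only in the analysis. Allow three moves on arrays $\mathbf Y,\mathbf Z$ with scales $\lambda,\lambda'$:

| Move | Replacement | New scale |
|---|---|---|
| Multiply | adjacent $\mathbf Y,\mathbf Z$ become $\mathbf Y\mathbf Z$ | $\lambda\lambda'$ |
| Rescale | $\mathbf Y$ becomes $\kappa\mathbf Y$, with $\kappa>0$ | $\kappa\lambda$ |
| Round | $\mathbf Y$ becomes $\mathbf Y+\boldsymbol\Delta$, with $\lVert\boldsymbol\Delta\rVert\le\eta\lambda$ | $(1+\eta)\lambda$ |

Both $\kappa$ and $\boldsymbol\Delta$ may depend arbitrarily on the computation so far. The *normalized product* is the ordered product of the arrays, each divided by its scale.

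**Proposition 2.** *Every array always has norm at most its scale. A sequence of moves containing $K$ roundings changes the normalized product by at most $2K\eta$.*

The factor $1+\eta$ in the last move keeps every normalized array a contraction, so no error is ever amplified. All compounding occurs in the scale. Appendix B.2 gives the proof.

### 4.2 STATE-TRACKING EXPRESSIVITY

The following is Theorem 4 of the source paper, with the evaluation orders and output operations covered by its proof made explicit.

**Theorem 3.** *Let $G$ be a finite group with a faithful representation $\varrho:G\to\mathrm{SO}(3)$. There are a* CARACAL *head with $p=3$, $m=1$, $N=9$, $\gamma=\log(4/3)$ and a linear classifier $\mathbf W$, all independent of $T$, such that every word $g_1\cdots g_T$ satisfies*

$$\arg\max_{g\in G}[\mathbf W\mathbf y_t]_g=g_t\cdots g_1\qquad(1\le t\le T),$$

*with a unique maximizer. Under the rounding model of Section 3, this remains true with $\log_2T+O_G(1)$ mantissa bits and $\log_2T+O(1)$ exponent bits, for every bracketing of the matrix product in Eq. (1). Both claims also hold with $\mathbf o_t$ in place of $\mathbf y_t$.*

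Token $g$ selects the rotation $\varrho(g)$, and the query is a unit vector on none of the rotation axes. The scores are then a product of $t+3$ arrays. Their normalized product favors the correct class by a margin $\mu>0$ independent of the word. Evaluation involves at most $8T$ roundings, so Proposition 2 preserves the prediction when $32T\eta<\mu$. Appendix B.3 contains the complete proof.

## 5 COMPARISON OF PROOFS

Table 1 matches each estimate in the source paper's Appendix B.4 with its replacement.

**Table 1: Steps in the precision guarantee.**

| Step | Source proof | This proof |
|---|---|---|
| Serial recurrence | Norm-growth bound, then a Frobenius error recurrence | Proposition 2 |
| Product tree | A second recurrence, solved over the tree | Same application |
| Normalization | Perturbation bound comparing two denominators | A rescale move |
| Query, gate, classifier | Further perturbations within a chosen tolerance | Moves in the same list |
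| Exponent range | Sizes of the decaying state and its square | Range of the scales |

**Discussion.** *One inequality replaces three error analyses.* There is no error recurrence to solve and no distinction between serial and parallel evaluation. The argument also covers entries that become much smaller than $(3/4)^t$ through cancellation, since their underflow is an ordinary rounding relative to the scale.

The source paper additionally notes that the rotations can be chosen algebraic, so that their digits can be computed. The theorem does not require this, and we do not count its omission as a simplification. Our proof applies to every faithful $\varrho$, algebraic or not.

## 6 DISCUSSION AND CONCLUSION

The precision guarantee follows from two facts: an argmax ignores positive scalars, and errors add in a product of contractions. Both facts are classical. Our contribution is the choice of scales that lets them cover the whole rounded layer at once. Like the original proof, ours concerns matrix evaluation of the recurrence with precision growing in $T$. It makes no claim about the fixed-precision quaternion kernels used in the source paper's experiments.

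## AI USE STATEMENT

An AI model developed the argument and wrote this paper. The proofs have not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

Section 3 states the assumptions, and Appendix B proves all three results. No lemma of the source paper is used.

## A ADDITIONAL RELATED WORK

**Perturbed products.** Changing one factor at a time is the usual telescoping, or hybrid, argument. It is familiar from precision bounds for unitary evolution (Bernstein & Vazirani, 1997). Higham (2002, Chapter 3) gives the compounded bound for general perturbed matrix products. Proposition 2 is a rescaled form of these arguments that also allows intermediate roundings and data-dependent positive multipliers.

**Underflow.** Treating underflow as an absolute error, harmless when it is small compared with the norm of the data, is also standard (Demmel, 1984; Higham, 2002, Chapter 2).

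## B PROOFS AND DERIVATIONS

We prove the results in the order stated.

### B.1 ONE ROUNDED OPERATION

*Proof of Proposition 1.* An entry of $\mathbf Y\mathbf Z$ takes three multiplications and two additions. By Cauchy–Schwarz, its three terms have absolute values summing to at most $\lambda$. Inductively, each operation has exact result at most $\lambda+8\cdot2^{-b}\lambda\le2\lambda$ in magnitude, so by Eq. (3) it errs by at most $2\cdot2^{-b}\lambda$. The entry therefore errs by at most $10\cdot2^{-b}\lambda$. In (ii), each entry takes one operation and errs by at most $2^{-b}\lambda$. For all the shapes involved, the norm is at most three times the largest absolute entry, and $30\cdot2^{-b}\le\eta$. □

### B.2 THE INVARIANT

*Proof of Proposition 2.* Initially, each array divided by its scale is a contraction. Multiplying and rescaling preserve this property and leave the normalized product unchanged. Rounding replaces a contraction $\mathbf X=\mathbf Y/\lambda$ by $\mathbf X'=(\mathbf X+\boldsymbol\Delta/\lambda)/(1+\eta)$. This is again a contraction, and

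$$\|\mathbf X'-\mathbf X\|=\frac{\|\boldsymbol\Delta/\lambda-\eta\mathbf X\|}{1+\eta}\le2\eta.$$

All other factors are contractions, so the normalized product also changes by at most $2\eta$. Sum over the $K$ roundings. □

### B.3 STATE TRACKING

*Proof of Theorem 3.* A nonidentity rotation fixes only two unit vectors. Since $G$ is finite and $\varrho$ is faithful, some unit vector $\mathbf C$ is moved by every $\varrho(g)$ with $g\ne1$. Hence there is $\mu\in(0,1]$ such that $\mathbf C^{\mathsf T}\varrho(g)\mathbf C\le1-\mu$ for all $g\neq1$.

Set $\alpha=3/4$, $\mathbf M_t=\alpha\varrho(g_t)$, and $\mathbf C_t=\mathbf C$. Let row $g$ of $\mathbf W$ be $\mathbf C^{\mathsf T}\varrho(g)$. With $h=g_t\cdots g_1$, Eq. (1) gives

$$\mathbf W\mathbf y_t=\mathbf W\,\mathbf S_0\,\mathbf M_1^{\mathsf T}\cdots\mathbf M_t^{\mathsf T}\,\mathbf C=\alpha^t\mathbf x,\qquad x_g=\mathbf C^{\mathsf T}\varrho(gh^{-1})\mathbf C. \tag{4}$$

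Thus $x_h=1$ and $x_g\le1-\mu$ for $g\ne h$, which proves exact tracking.

**Layer parameters.** Use one-hot embeddings, padded to dimension at least three, so that each projection is an arbitrary table indexed by $G$. For token $g$, choose a unit axis $\mathbf a$ and angle $\theta\in[0,\pi]$ of $\varrho(g)$, and set $r=\theta-1$. Take $\nu=0$ and $\xi=\sigma^{-1}(2\log(4/3))$, which exists because $0<2\log(4/3)<1$. Set the value weights and bias to zero. Let every query and key equal $\mathbf C$, using identity convolutions.

Finally, take $\mathbf w=\mathbf z_t=(1,1,1)^{\mathsf T}$, and let the output projection copy the three coordinates. Then $\mathbf o_t=\beta\mathbf y_t/d_t$ with $\beta=\mathrm{SiLU}(1)\approx0.73$. This is a positive multiple of $\mathbf y_t$, so it gives the same prediction. No parameter depends on $T$.

**Precision.** Take $E=T+20$ and the least $b\ge20$ for which $32T\eta<\mu$. These choices give the stated bit counts.

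Fix $t\le T$ and list the $t+3$ factors in Eq. (4). Each transition has norm $\alpha$, while $\mathbf W$, $\mathbf S_0$, and $\mathbf C$ have norm one. The normalized product is therefore $\mathbf x$. Under any bracketing, the computation consists of:

1. rounding the $t+2$ factors other than $\mathbf S_0$;
2. $t+2$ multiplications, each followed by a rounding;
3. for $\mathbf o_t$, two rescalings of the readout before $\mathbf W$ is applied, each followed by a rounding. Their factors are $1/\tilde d_t$ and $\tilde\beta$, where tildes denote the values actually computed.

There are $K\le2t+6\le8T$ roundings, so $(1+\eta)^K\le e^{1/4}<2$.

The roundings in step 1 are legal moves by the definition of $\eta$. The others are legal by Proposition 1, provided the scales stay in $[2^{-E},2^E]$. We check this in the order of computation. Before any rescaling, each scale is a product of at most $T$ factors $\alpha$ and at most $K$ factors $1+\eta$, so it lies in $[\alpha^T,2]$. In particular, $\|\tilde{\mathbf y}_t\|\le2$. On this input, the formula for $d_t$ has value in $[0.003,1.2]$ and involves no cancellation, so $b,E\ge20$ gives $\tilde d_t\in[2^{-9},2]$. Also $\tilde\beta\in[1/2,1]$, because $\eta<1/32$. Both rescalings are thus positive, and every scale lies in $[\alpha^T/4,2^{10}]\subset[2^{-E},2^E]$.

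By Proposition 2, the computed score vector, divided by its positive scale, differs from $\mathbf x$ in each coordinate by at most

$$2K\eta\le16T\eta<\mu/2.$$

Its unique largest coordinate is therefore $h=g_t\cdots g_1$. □
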